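# Paying for Every Block Size: Update Lower Bounds for Cache-Oblivious B⁺-trees and Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

A B⁺-tree built for one block size $B$ can scan $k$ consecutive entries in $O(1+k/B)$ I/Os and insert at a known position with $O(1)$ amortized work. Cache-oblivious structures achieve the scan bound for all $B$ at once, but their insertions are slower. To our knowledge, no superconstant lower bound was known unless entries must be stored in sorted order.

We prove that each sufficiently separated block size costs $\Omega(1)$ work per inserted entry. We assume word-sized values, arbitrary insertion positions, and a scan bound that holds per query rather than amortized. Optimal scans for all $B$ then require $\Omega(\log n/\log\log\log n)$ amortized work per insertion in the cell-probe model, even with randomization. If entries are indivisible and stored $O(1)$ times, they require $\Omega(\log n)$ moves. Both bounds hold for batches of size up to $n^{1-\Omega(1)}$.

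For two relaxed scan bounds we obtain tight results. The optimal work per single update is $\Theta(\log\log n)$ for scans costing $O(k/B+B^\varepsilon)$, and $\Theta(\log n/\log\log n)$ for scans costing $O(k/B+\log^4B)$. The upper bounds come from a deterministic linear-space list and assume a mildly tall cache.

## 1 Introduction

B⁺-trees [4] owe their I/O efficiency to storing neighboring keys in the same block. The PaB-tree of Men, Gu, Sun, and Xu [17] carries this design to parallel batch updates, with a node size that is tuned experimentally. One of its baselines is the packed-memory array (PMA), whose sorted layout suits every block size. In their synthetic benchmark, the PMA is 4.0× slower on updates on average, and up to 28.7× slower. This comparison leads to a basic theoretical problem: what does it cost to serve all block sizes rather than one?

**The Cache-Oblivious Paradigm.** A cache-oblivious structure [13] is efficient without knowing $B$. Bender, Demaine, and Farach-Colton [7] obtained optimal scans using a PMA, which moves $O(\log^2n)$ entries per update. In 2002, Bender, Cole, Demaine, and Farach-Colton [5] studied the underlying list problem, in which positions are given and no search is needed. They reduced the update cost to $O(1+(\log\log n)^{2+\varepsilon}/B)$ I/Os by allowing scans $B^\varepsilon$ extra I/Os. They also achieved constant update cost by letting scans reorganize the list and amortizing their cost. These results left open whether constant-cost updates are compatible with optimal unamortized scans.

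**Challenges in Proving a Lower Bound.** Lower bounds for list labeling [10–12] apply only to sorted layouts, and even a B⁺-tree does not keep its leaves in sorted order in memory. A general structure can also store several copies of an entry, each prepared for a different future, or store encodings of many entries together. Moreover, rewriting a range once repairs its layout for every block size. A proof must therefore force the repairs for different block sizes to happen at different times.

We ask: *can a structure serve many block sizes for less than the cost of maintaining a separate B⁺-tree for each?* For sufficiently separated block sizes, we show that it cannot, up to a constant factor.

**Approach Overview.** We insert a chunk of consecutive entries and then toss a biased coin. With small probability the chunk is *selected*, and later chunks go to its right. Otherwise they go to its left. The selected chunks end up adjacent, so a range query can request exactly this random sample.

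The structure writes each chunk before learning whether it is selected. Unless it revisits the chunk afterwards, few of its blocks are rich in selected entries, and the query is too expensive. We build every chunk by the same process at a smaller scale. Each revisit is then charged to only one scale.

**Results Summary.** Suppose a scan costs $O(k/B)+a(B)$ for every $B$. The table lists amortized costs per single insertion.

| Additive term $a(B)$ | Work, any structure | Moves, $O(1)$ copies | Upper bound |
|---|---|---|---|
| $O(1)$ or $O(\log_Bn)$ | $\Omega(\log n/\log\log\log n)$ | $\Omega(\log n)$ | $O(\log n)$ |
| $O(A)$, $\log\log n\le A\le n$ | $\Omega(\log n/\log A)$ | same | $O(\log n/\log A)$ |
| $O(\log^4B)$ | $\Omega(\log n/\log\log n)$ | same | $O(\log n/\log\log n)$ |
| $O(B^\varepsilon)$ | $\Omega(\log\log n)$ | same | $O(\log\log n)$ |

The lower bounds are our main results (Thms. 3.1 and 3.5). They exclude the cost of searching, and apply to lists and comparison-based trees. For integer keys they need sufficiently long keys (Sec. 3.4). For batches of size $m$, the first two rows hold with $\log(n/m)$ in the numerator of the lower bounds.

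The first two upper bounds are folklore, use many copies, and give unordered output. The last two are new (Thm. 4.1). They use linear space, support deletions, and scan in order given a cache of $\Omega(a(B))$ blocks.

## 2 Preliminaries

We write $\log x$ for $\max(1,\log_2x)$. The number of entries is at most $n$.

**Ordered Lists.** An entry has a name (its insertion number) and a $w$-bit value, where $w\ge\log n$. A *batch insertion* adds $m\ge1$ entries at given positions. A *range query* specifies $k$ consecutive entries and must report their names and values, in any order.

The structure may consult the relative order of all entries inserted so far for free. Thus searching is free, and comparison-based trees are a special case. A list with handles also fits the model: storing the handles in a table adds $O(1)$ cost per operation.

**Computational Model.** We use the cell-probe model. Memory has up to $2^w$ cells of $w$ bits, and a *probe* reads or writes one cell. Another $M$ words of *free memory* persist between operations. Computation and scratch space within an operation are free. The structure may be randomized but must answer correctly. Inputs are independent of its random bits.

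The *update cost* is $U$ if every sequence of batches with at most $n$ entries makes at most $Un$ probes in expectation. A lower bound on $U$ also bounds the work of sequential and fork-join implementations.

For a block size $B$, memory is partitioned into aligned blocks of $B$ cells. The *query cost at $B$* is the expected number of distinct blocks read. This is at most the I/O cost from an empty cache of any size. The query may even know $B$. A bound on query cost must hold for each query issued after a sequence of insertions.

**Indivisible Entries.** We also consider structures that store entries whole, at most one per cell, with $M=0$. A query must read a cell holding each entry it reports. Between batches, each entry has at most $r$ copies. The *move cost* $W$ is defined like $U$, but counts only writes of entries into cells. All reads and bookkeeping during updates are free.

## 3 Lower Bounds

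### 3.1 The Hard Sequence

Fix $C\ge1$ and an integer $\lambda\ge1$, and put $D=144C$ and $K=32D^2\lambda$. Let $a_1,\dots,a_h\ge1$ and $B_{h+1}=n$. We call block sizes $B_1,\dots,B_h$ ***$\lambda$-separated*** if

$$B_1\ge K(m+M),\qquad B_{j+1}\ge Ka_jB_j\quad(1\le j\le h).$$

Set $s_{-1}=m$. For $0\le j\le h$, let $s_j$ be the least multiple of $s_{j-1}$ that is at least $B_{j+1}/(D\lambda)$. By induction, $s_j<2B_{j+1}/(D\lambda)$. Writing $G_j=s_j/s_{j-1}$, we obtain for $1\le j\le h$

$$\tfrac12D\lambda s_{j-1}<B_j\le D\lambda s_{j-1},\qquad s_{j-1}\ge8D(M+3),\qquad G_j\ge72D\lambda a_j.\tag{1}$$

Alg. 1 inserts a ***level-$j$ chunk*** of $s_j$ consecutive entries into a gap of the list.

```
Algorithm 1: Chunk(j, gap)
  if j = 0 then
      insert s_0 entries into gap from left to right, m per batch,
      with independent uniformly random values
  else for g = 1 to G_j do
      X_g ← Chunk(j−1, gap)                       // phase g
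      toss an independent coin ξ_g, with Pr[ξ_g = 1] = 1/D
      if ξ_g = 1 then gap ← the gap just right of X_g   // selected
      else            gap ← the gap just left of X_g
```

The hard sequence appends $\lfloor n/s_h\rfloor$ independent level-$h$ chunks. It inserts $N\ge n/2$ entries, and every batch is a run of consecutive entries.

**The Query of a Chunk.** During a call with $j\ge1$, the selected subchunks lie to the left of the current gap and the others lie to its right. When the call ends, the selected subchunks therefore form a range. The ***query of the chunk*** asks for this range at that moment, and is omitted if the range is empty. These queries serve only in the analysis. The sequence itself contains only insertions.

### 3.2 Batch Insertion in the Cell-Probe Model

**Theorem 3.1.** *Let $\lambda=\lceil\log(48\log n)\rceil$, and let $B_1,\dots,B_h$ be $\lambda$-separated. If the query cost at each $B_j$ is at most $Ck/B_j+a_j$, then*

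$$U\ge \frac{h}{16D}=\Omega(h/C).$$

For constant $C$, this matches the cost of keeping $h$ separate B⁺-trees. The proof uses the following concentration bound. Its right side scales with $\mathbb E[V]$, which lets us sum it over all blocks of memory.

**Fact 3.2.** *Suppose $y_g\in[0,1]$ is chosen before the coin $\xi_g$ is tossed, for $g=1,\dots,G$. Let $Z=\sum_g\xi_gy_g$ and $V=\sum_gy_g$. If $V\le D\lambda$ always, then $\mathbb E[2^Z-1]\le e^\lambda\,\mathbb E[V]/D$.*

*Proof.* Let $Z_g,V_g$ be the partial sums, and let $\Psi_g=(2^{Z_g}-1)e^{-V_g/D}$. Condition on everything before toss $g$. Since $2^y\le1+y$ on $[0,1]$, the expectation of $2^{\xi_gy_g}$ is at most $1+y_g/D$. Hence the expectation of $\Psi_g$ is at most

$$\Big((2^{Z_{g-1}}-1)(1+y_g/D)+y_g/D\Big)e^{-V_g/D}\le\Psi_{g-1}+y_g/D.$$

Summing gives $\mathbb E[\Psi_G]\le\mathbb E[V]/D$. Finally, $2^Z-1\le e^\lambda\Psi_G$. ∎

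Fix a chunk of level $j\ge1$. Abbreviate $s=s_{j-1}$, $G=G_j$, $B=B_j$, and $a=a_j$. Its query has $k=s\sum_g\xi_g$ entries, so $\mathbb E[k]=Gs/D$.

Let $Y_1,\dots,Y_G$ be any disjoint sets of cells such that $Y_g$ is determined by the end of phase $g$. Let $Y$ be their union. Let $R_g$ be the part of $Y_g$ lying in the size-$B$ blocks read by the query, and define

$$R=\sum_g\xi_g\min(s,|R_g|).$$

The first lemma says that cells committed before a toss are of little use to the query.

**Lemma 3.3.** $\displaystyle \mathbb E[R]\le\frac{6C}{D}\,\mathbb E[k]+3\lambda sa+\frac{2^{-\lambda}}{D}\,\mathbb E|Y|.$

*Proof.* For each block $\beta$, put $y_{g,\beta}=\min(1,|Y_g\cap\beta|/s)$, and define $Z_\beta,V_\beta$ as in Fact 3.2. Disjointness and (1) give

$$V_\beta\le B/s\le D\lambda,\qquad \sum_\beta V_\beta\le|Y|/s.$$

Since $2^z\ge z+1/8$ for all $z\ge0$, we have $Z_\beta\le3\lambda+8^{-\lambda}(2^{Z_\beta}-1)$. If the query reads $t$ blocks, then

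$$R\le s\sum_{\beta\text{ read}}Z_\beta\le3\lambda st+s\,8^{-\lambda}\sum_{\text{all }\beta}(2^{Z_\beta}-1).$$

By Fact 3.2, the last term has expectation at most $(e/8)^\lambda\,\mathbb E|Y|/D\le2^{-\lambda}\,\mathbb E|Y|/D$. For the first term, use $\mathbb E[t]\le C\,\mathbb E[k]/B+a$ and $B>D\lambda s/2$. ∎

We now let $Y_g$ be the cells written in phase $g$ and in no earlier phase of this chunk. Following the information-transfer method [18], call a probe ***crossing*** if it occurs in a phase of the chunk and the preceding write to its cell occurred in an earlier phase of the same chunk. Both reads and writes can be crossing. Let $T$ be the number of crossing probes.

**Lemma 3.4.** $\mathbb E[k]\le G(M+3)+4\,\mathbb E[T]+3\,\mathbb E[R].$

*Proof.* Fix the structure's random bits, all coins at all levels, and all values outside the selected subchunks. The remaining $k$ values are independent uniform words. We encode them by sending the following for each phase $g$.

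1. The free memory at the end of the phase.
2. For each crossing probe in the phase, the cell's address, its contents before the probe, and its contents at the end of the chunk.
3. If $X_g$ is selected and $|R_g|>s$, the $s$ values of $X_g$.
4. If $X_g$ is selected and $|R_g|\le s$, the address and final contents of each cell in $R_g$.

Give each item in lists 2 and 4 one continuation word. Per phase, add two list terminators and one flag distinguishing case 3 from case 4. The message is then self-delimiting and has at most $G(M+3)+4T+3R$ words.

The decoder knows the state at the start of the chunk. Call a phase *known* if it is unselected or its values were sent. The decoder simulates each known phase, starting from the free memory left by the preceding phase. A cell read during this phase falls into one of three cases:

- It was already written in this phase, so the simulation supplies its contents.
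- The read is crossing, so the cell is in this phase's list 2.
- Otherwise, it is unchanged since the start of the chunk.

The decoder thus learns every write made by a known phase.

It next simulates the query. If the query reads a cell listed in some list 2 or 4, the message gives its contents. Any other cell it reads was written in at most one phase, since a write in a second phase would be crossing. That phase cannot be an unknown phase $g$, because the cell would then be listed in $R_g$. So the cell was written only by a known phase, or is unchanged. In both cases the decoder knows its contents.

The simulated query returns all $k$ values. A prefix-free encoding of $k$ uniform words has expected length at least $k$ words. Averaging over the fixed choices proves the lemma. ∎

*Proof of Thm. 3.1.* Since $h\le\log n$, we may assume $U\le\log n$. Substitute Lem. 3.3 into Lem. 3.4. By (1) and the choice of $D$, each of

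$$G(M+3),\qquad (18C/D)\,\mathbb E[k],\qquad 9\lambda sa$$

is at most $\mathbb E[k]/8=Gs/(8D)$. Therefore

$$4\,\mathbb E[T]\ge\frac{5Gs}{8D}-\frac{3\cdot2^{-\lambda}}{D}\,\mathbb E|Y|.\tag{2}$$

Sum (2) over the level-$j$ chunks. The terms $Gs$ add up to $N$. These chunks occupy disjoint time intervals, so the terms $\mathbb E|Y|$ add up to at most $Un\le2N\log n\le2^\lambda N/24$. The expected number of crossing probes at level $j$ is thus at least $N/(8D)\ge n/(16D)$.

A probe can be crossing only for the smallest chunk containing both it and the preceding write to its cell. Summing over the $h$ levels gives $Un\ge hn/(16D)$. ∎

### 3.3 Batch Insertion with Indivisible Entries

The factor $\lambda=\Theta(\log\log n)$ protects against a structure that writes many copies in the hope of guessing the coins. With a bounded number of copies, a constant $\lambda$ suffices.

**Theorem 3.5.** *Suppose entries are indivisible and have at most $r$ copies. Let $\lambda=\lceil\log(24r)\rceil$, and let $B_1,\dots,B_h$ be $\lambda$-separated. If the query cost at each $B_j$ is at most $Ck/B_j+a_j$, then $W\ge h/(32D)$.*

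*Proof.* Fix a chunk. Let $Y_g$ consist of the cells that hold an entry of $X_g$ at the end of phase $g$ and belong to none of $Y_1,\dots,Y_{g-1}$. Lem. 3.3 applies, and $|Y|\le rGs$.

A *crossing event* creates or destroys a copy of an entry of some $X_g$ during a later phase of this chunk. Let $T$ count these events. For each reported entry $e\in X_g$, choose a cell $x$ holding it that the query reads. There are three cases.

- The copy in $x$ was created after phase $g$. Its creation is crossing.
- It was present at the end of phase $g$, and $x\in Y_{g'}$ for some $g'<g$. The destruction of the copy that $x$ held at the end of phase $g'$ is crossing.
- Otherwise $x\in R_g$. At most $\min(s,|R_g|)$ entries of $X_g$ fall into this case.

Distinct entries use distinct cells, so $k\le T+R$. This implies the inequality of Lem. 3.4, and hence (2). Since $|Y|\le2^\lambda Gs/24$, each level again has at least $n/(16D)$ crossing events in expectation. An event is crossing for at most one chunk, and each copy is created once and destroyed at most once. Hence $2Wn\ge hn/(16D)$. ∎

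### 3.4 Consequences

**Corollary 3.6.** *Suppose the query cost is $O(k/B)+a(B)$ for every power of two $B\le n$. Let $L=\log(n/(m+M))$. In the bounds on $W$, assume indivisible entries with $O(1)$ copies.*

1. *If $a(B)\le A$, then $1+U=\Omega(L/\log(A\log\log n))$ and $1+W=\Omega(L/\log A)$.*
2. *If $a(B)=O(\log_Bn)$, then $1+U=\Omega(L/\log\log\log n)$ and $1+W=\Omega(L)$.*
3. *If $a(B)=O(B^\varepsilon)$ for a constant $\varepsilon$, and $m+M\le\log^{O(1)}n$, then $U$ and $W$ are $\Omega(\log\log n)$.*

*Proof.* Choose each $B_j$ as the least power of two allowed by separation. Here $K=O(\log\log n)$ for $U$, and $K=O(1)$ for $W$.

In case 1, $B_1=O(K(m+M))$ and successive ratios are $O(KA)$. In case 2, also require $B_1\ge\sqrt n$, so that all $a_j$ are $O(1)$. This loses at most half of $L$. In case 3, $B_1=\log^{O(1)}n$ and $B_{j+1}\le B_j^{O(1)}$, so $h=\Omega(\log\log n)$. ∎

**Update I/Os.** Suppose insertions cost $I$ amortized I/Os in an ideal cache of size $M$ with blocks of size $B$. An LRU cache of twice the size incurs at most twice as many misses [19]. Simulating it in $O(M)$ words of free memory gives $U=O(BI)$, and queries read no additional blocks. Thus the bounds on $U$ also hold for $BI$. In particular, no cache-oblivious list has both $O(1)$ amortized I/Os per insertion and $O(1+k/B)$ I/Os for every scan.

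**Integer Keys.** In a level-$j$ chunk, start with the interval $(0,2^{G_j})$. Give $X_g$ its midpoint as a digit, and continue in the half indicated by $\xi_g$. Concatenating digits assigns keys of $O(\log n)+\sum_jG_j$ bits without revealing future coins. In case 2, keys of $O(\log n\log\log n)$ bits therefore suffice for the bound on $U$, and $O(\log n)$ bits suffice for $W$.

## 4 Matching Algorithms

### 4.1 One Leaf Level per Scale

We first recall the folklore upper bound, in the model of Sec. 2. Fix an integer $A\ge2$. For every power $A^j\le n$, keep a copy of the list in unsorted leaves of $A^j$ to $2A^j$ consecutive entries, starting with one smaller leaf. An insertion appends to one leaf per copy, and a full leaf splits in half. This costs $O(1+\log n/\log A)$ amortized probes.

A query with $A^j\le k<A^{j+1}$ uses copy $j$. It reads at most $A+2$ leaves of total length $O(k)$, at cost $O(k/B+A)$. So Cor. 3.6(1) is tight for $A\ge\log\log n$ and $m+M\le n^{1-\Omega(1)}$.

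For $A\ge4\log^2n$, the dependence on $m$ is tight as well. Store the batches as sorted runs, and merge whenever $\lfloor\sqrt A\rfloor$ runs have equal size [16]. There are at most $A/2$ runs, and each entry is written $O(1+\log(n/m)/\log A)$ times.

### 4.2 Nested Pages: Structure and Primitives

We now give a word-RAM list that uses linear space and has no free knowledge of the order. Each operation receives the current address of an entry. Stable handles can be added with $O(1)$ work per move, but our update I/O bound excludes their maintenance.

Fix powers of two $f_0\le f_1\le\cdots$ with $\sum_j1/f_j\le1/50$. Put $p_0=1$ and $p_{j+1}=f_jp_j$. We measure memory in records of $O(1)$ words. A ***$j$-page*** is a run of $p_j$ records. For $j\ge1$, it consists of $f_{j-1}$ pages of level $j-1$. The first is a header, and the rest are ***slots***.

The entries are the level-0 nodes of a tree. Each occupies a 0-page and points to its parent and its two list neighbors. A node of level $j\ge1$ owns a chain of $j$-pages, and every page of its children is one of their slots. Its first header stores links to its parent, first child, and adjacent siblings. It also stores two counters and the state of a free list.

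**The Request Primitive.** A node obtains a page by requesting an unused slot from its parent. If the parent has none, it first requests a page itself. The root takes its pages from one array. As in the PaB-tree [17], growth is resolved along the path to the root.

**The Build Primitive.** Given $t\ge p_{j+1}$ entries, Build at level $j\ge1$ divides them evenly into $\lfloor t/p_{j+1}\rfloor$ consecutive groups. Each group becomes a level-$j$ node with between $p_{j+1}$ and $2p_{j+1}$ entries. The node requests its first page, builds its children recursively, and then requests one spare page. At level 0, each entry becomes a node.

A global rebuild on $n_0$ entries creates a root at the largest level $H$ with $8p_H\le n_0$. If $n_0<8p_2=O(1)$, we use a plain array and rebuild after every update.

### 4.3 Insertion and Deletion

An inserted entry requests a slot from its neighbor's parent. A deleted entry returns its slot. Either operation reports one update to that parent.

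A node adds each report to its two counters, *count* and *pending*. When *pending* reaches $p_j$ at a non-root level-$j$ node, the node reports that amount to its parent and resets *pending*. The node is ***due*** when *count* reaches $p_{j+1}/4$. The root is due when its *count* reaches $n_0/4$.

While some node is due, we process the highest one. For the root, we rebuild globally. Otherwise we take the node and an adjacent sibling, and proceed as follows.

1. Copy their entries in order to a scratch array, and sum the *pending* counters in both subtrees.
2. Return both nodes' pages to their parent.
3. Replace the two nodes by calling Build at their level.
4. Report the sum to the parent.

A scan simply follows the list pointers.

**Theoretical Analysis.** Given $B$, let $\ell\ge1$ be the least index with $p_\ell\ge B$, and put $a(B)=f_{\ell-1}f_\ell$.

**Theorem 4.1.** *The list uses linear space and $O(H)$ amortized work per insertion or deletion. Suppose the cache holds at least $c\,a(B)$ blocks, for a sufficiently large constant $c$. Then updates cost $O(1+H/B)$ amortized I/Os, and scanning $k$ entries in order costs $O(k/B+a(B))$ I/Os in the worst case.*

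Two choices of $f_j$ give the last rows of the table. In each, we round up to a power of two and take $c'$ to be a large constant.

- With $f_j=c'(j+1)^2$, we get $a(B)=O(\log^4B)$ and $H=O(\log n/\log\log n)$.
- With $f_j=c'p_j^{\varepsilon/3}$ for a constant $0<\varepsilon\le1$, we get $a(B)=O(B^\varepsilon)$ and $H=O(\log\log n)$.

Both work bounds are optimal by Cor. 3.6. The proof needs one structural lemma, which shows that unused space does not compound across levels.

**Lemma 4.2.** *A non-root node of level $j\ge1$ holds between $p_{j+1}/2$ and $5p_{j+1}/2$ entries and owns at most $5f_j$ pages. The root holds between $n_0/2$ and $3n_0/2$ entries and uses at most $4n_0$ records.*

*Proof.* We show by induction over operations that a non-root node $v$ undergoes at most $p_{j+1}/2$ updates in its lifetime. Between operations, its *count* is below $p_{j+1}/4$, and every uncounted update is pending at a proper descendant. At level $i\ge1$ there are at most $5p_{j+1}/p_{i+1}$ descendants, each with fewer than $p_i$ pending updates. These add up to at most

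$$5p_{j+1}\sum_i1/f_i\le p_{j+1}/10,$$

so one more update preserves the claim. The same argument bounds the root's updates by $n_0/2$. The size bounds follow. They also ensure that a due non-root node has a sibling, and that the two together have enough entries for Build.

For the space bound, let $u(v)$ be the initial size of $v$ plus the number of later insertions into it. The values $u$ of its children sum to at most $u(v)$, since an insertion adds one to both sides and nothing else increases their sum.

We claim that $v$ owns at most $\gamma_ju(v)$ records, where

$$\gamma_0=1,\qquad \gamma_j=\frac{\gamma_{j-1}}{1-1/f_{j-1}}+\frac2{f_j}.$$

If $v$ owns $P$ pages, then at some time at least $P-2$ of them were full. By induction on $j$,

$$(P-2)p_j(1-1/f_{j-1})\le\gamma_{j-1}u(v).$$

The claim follows because $u(v)\ge f_jp_j$. Finally, $\gamma_j\le(1+2/50)/(1-1/50)<2$ and $u(v)\le5p_{j+1}/2$, so $P\le5f_j$. For the root, the same inequality gives at most $3n_0+2p_H\le4n_0$ records. ∎

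*Proof of Thm. 4.1.* Lem. 4.2 gives the space bound.

We first analyze scans. Note that $p_{\ell+1}/B\le a(B)$. If $\ell\ge H$, the whole structure occupies $O(a(B))$ blocks and fits in cache. Otherwise a scan meets at most $2+2k/p_{\ell+1}$ nodes of level $\ell$. Each occupies $O(p_{\ell+1}/B)$ blocks, which fit in cache while we traverse it. The total is $O(k/B+a(B))$.

For updates, consider $N$ operations following a global rebuild. Each update is counted at most once per level, so there are at most $4N/p_{j+1}$ rebuilds at level $j$. Each takes $O(p_{j+1})$ work, apart from the reports and requests it passes upward. Its I/O cost is $O(p_{j+1}/\min(B,p_j))$, by the following two cases.

- If $j<\ell$, it handles $O(f_j)$ pages and a scratch array. Together they occupy $O(f_j)$ blocks and fit in cache.
- If $j\ge\ell$, both copying and building handle one level-$\ell$ subtree at a time, for $O(p_{j+1}/B)$ I/Os in total. They make $O(1)$ further accesses per page of level at least $\ell$, and there are $O(p_{j+1}/p_\ell)$ such pages.

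Summing over levels gives $O(NH)$ work and $O(N\sum_j(1/B+1/p_j))=O(N+NH/B)$ I/Os. A global rebuild costs $O(n_0)$ work and I/Os, and follows at least $n_0/4$ updates.

It remains to count reports and requests, each of which costs $O(1)$ work and I/Os. There are $O(N\sum_j1/p_j)=O(N)$ reports. Let $q_j$ count requests for $j$-pages made to a node whose construction has finished, so $q_0\le N$.

For $j\ge1$, level-$j$ rebuilds contribute $O(N/p_j)$ such requests. Every other one comes from a finished level-$j$ node. Because of the spare page, that node has served at least $f_{j-1}-1$ requests since its own previous request. Hence

$$q_j\le\frac{q_{j-1}}{f_{j-1}-1}+O(N/p_j),$$

and $\sum_jq_j=O(N)$. ∎

## 5 Related Work

**Cache-Oblivious Lists.** The closest work is that of Bender et al. [5], who obtained fast updates by relaxing sorted order recursively. Sec. 4 follows this idea. It combines it with weight-balanced B-trees [3] and the paged allocation used in resizable arrays [9]. Thm. 4.1 reduces their $(\log\log n)^{2+\varepsilon}$ term to the optimal $\log\log n$.

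**List Labeling.** A sorted array of linear size can be maintained with $O(\log^2n)$ amortized moves [15], which is optimal deterministically [10]. Randomization achieves $O(\log n(\log\log n)^3)$ [6], against a lower bound of $\Omega(\log n)$ [11, 12]. Thm. 3.5 shows that the logarithmic cost follows from optimal scans alone, whatever the order in memory.

**Other Lower Bounds.** Brodal and Fagerberg [8], Yi [20], and Iacono and Pătraşcu [14] prove trade-offs for buffered updates at one block size. Their bounds cannot give superconstant work, since a B⁺-tree achieves constant work at one block size.

Afshani, Hamilton, and Zeh [1], and Afshani and Zeh [2], prove superlinear space bounds for static cache-oblivious three-sided reporting. Embedding a hard instance for each block size in one recursive input is their idea. Their bounds concern indivisible points in a memory that is never overwritten. Charging each probe to one node of a tree over time is due to Pătraşcu and Demaine [18]. Our additions are the delayed random selection of Alg. 1 and its analysis under overwriting and arbitrary encodings.

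## 6 Conclusion

Optimal unamortized scans cost $\Omega(1)$ work per insertion for each sufficiently separated block size. This rules out a cache-oblivious list with the update and scan bounds of a B⁺-tree. Together with nested pages, it determines the optimal update work for additive scan terms $B^\varepsilon$ and $\log^4B$.

Two gaps remain for exactly optimal scans. For unrestricted structures, our bounds differ by a factor of $\log\log\log n$. For structures with $O(1)$ copies, we prove $\Omega(\log n)$ but give no matching construction.
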